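# Convex Hull Results Beyond Non-Intersecting Constraints: A Secant Criterion and a Hollow Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed set $\mathcal F\subseteq\mathbb R^n$, let $\overline{\mathcal C}(\mathcal F):=\overline{\operatorname{conv}}\{(x,xx^T)\mid x\in\mathcal F\}$ be its lifted hull. Joyce and Yang proved that adding a quadratic constraint to $\mathcal F$ adds only the linearized constraint to $\overline{\mathcal C}(\mathcal F)$, provided that the Hessian is nonzero and the zero set lies in $\mathcal F$. They asked for necessary conditions. For every closed $\mathcal F$ and every single constraint of degree at most two that leaves a feasible point, we replace their assumptions by a necessary and sufficient criterion on secant lines and asymptotic directions. The criterion is sufficient for any feasible family of such constraints, and necessary when the constraints do not intersect one another.

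We then consider sets that are not quadratically defined. The lifted hull of a nonempty intersection of closed sets equals the intersection of their lifted hulls if, after passing to closures in projective space, each connected component of the complement is avoided by one of the sets. This condition is also necessary when the family is finite, the intersection has an interior point, and the projective boundaries meet in codimension at least two. As an application, we describe the lifted hull after the removal of disjoint polytopes, using one semidefinite block per facet.

**Keywords:** Convex hull, Non-intersecting constraints, Projective closure, Semidefinite programming, Quadratically constrained quadratic programming

## 1 Introduction

The *lifted hull* of a nonempty closed set $\mathcal F\subseteq\mathbb R^n$ is
$$\overline{\mathcal C}(\mathcal F):=\overline{\operatorname{conv}}\{(x,xx^T)\mid x\in\mathcal F\}.$$
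It encodes all quadratic programs over $\mathcal F$ at once, because
$$\inf\{x^TQx+2c^Tx\mid x\in\mathcal F\}=\inf\{Q\bullet X+2c^Tx\mid (x,X)\in\overline{\mathcal C}(\mathcal F)\}.$$
Explicit descriptions are rare. A set given by one quadratic inequality has the Shor relaxation as its lifted hull [11], but for two ellipsoids the Shor relaxation can already be too large [6]. A common strategy is to write a feasible region as an intersection of simple sets and to intersect their lifted hulls. We ask when this strategy loses nothing.

Our first setting consists of the following data:

- a closed set $\mathcal F\subseteq\mathbb R^n$;
- functions $h_k(x)=x^TW_kx+2w_k^Tx+\omega_k$ for $k$ in an arbitrary index set $K$, where $W_k$ is symmetric and may be zero;
- the sets $\mathcal H:=\{x\mid h_k(x)\le0,\ k\in K\}$ and $\mathcal G:=\mathcal F\cap\mathcal H$, where $\mathcal G\neq\emptyset$.

With $\mathcal L(\mathcal H):=\{(x,X)\mid W_k\bullet X+2w_k^Tx+\omega_k\le0,\ k\in K\}$, the question is whether
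$$\overline{\mathcal C}(\mathcal G)=\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H).\tag{1}$$

Yang, Anstreicher and Burer [12] proved (1) for the removal of non-intersecting ellipsoids from a bounded quadratically defined set. Joyce and Yang [8, Theorem 1 and Corollary 2] proved it for every closed $\mathcal F$, assuming that $K$ is finite, every $W_k$ is nonzero, and every zero of every $h_k$ lies in $\mathcal G$. The last requirement is their *non-intersecting* assumption. They proposed finding other sufficient conditions, as well as necessary ones.

Arima, Kim and Kojima [3] weakened the non-intersecting assumption for the Shor relaxation, allowing infinitely many constraints and facial reduction. Kojima, Kim and Arima [9] showed that adding non-intersecting constraints preserves the exactness of several convex relaxations. These conditions are sufficient only. Abstract equivalent conditions, stated in the lifted space, appear in [2]. Argue, Kılınç-Karzan and Wang [1] characterized the rank-one generated cones defined by two inequalities, which is the homogeneous counterpart of (1) with $\mathcal F$ and $\mathcal H$ each given by one quadratic. Zhang, Ouyang and Yang [13] recently computed the lifted hull of a planar set that [8] left open.

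Our criterion for (1) is stated in the original space and needs no description of $\mathcal F$. It has two parts. Here $S_\infty$ is the asymptotic cone of $S$, that is, the set of limits of $x^t/\lambda_t$ with $x^t\in S$ and $\lambda_t\to\infty$. We write $\pm S_\infty:=S_\infty\cup(-S_\infty)$.

**Condition 1** (secant). Let $k\in K$ and $x^-,x^+\in\mathcal F$ satisfy $h_k(x^-)<0<h_k(x^+)$. Then every zero of $h_k$ on the line through $x^-$ and $x^+$ lies in $\mathcal G$. If $h_k$ is affine on this line, then also $x^+-x^-\in\pm\mathcal G_\infty$.

**Condition 2** (asymptotic). If $d\in\mathcal F_\infty$ and $d^TW_kd\le0$ for all $k\in K$, then $d\in\pm\mathcal G_\infty$.

Theorem 1 shows that these conditions always imply (1). For a single constraint they are equivalent to (1). For several constraints they are equivalent to (1) under the following assumption, in which $\tilde h_k$ is the quadratic form on $\mathbb R^{n+1}$ that homogenizes $h_k$.

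**Assumption 1** (mutually non-intersecting). If $h_k$ takes both signs on $\mathcal F$ and $\tilde h_k(y)=0$, then $\tilde h_j(y)\le0$ for all $j\in K$.

The criterion is strictly weaker than the assumptions of [8], even when $\mathcal F$ is compact and $\mathcal H$ is a disk (Example 1). Theorem 2 treats finitely many irreducible constraints that may intersect one another. If $\mathcal F$ is the closure of a connected open set and $\mathcal G$ has an interior point, then (1) holds exactly when the non-intersecting constraints already define $\mathcal G$.

In our second setting, $(\mathcal F_i)_{i\in I}$ is any family of closed sets, $\mathcal G:=\bigcap_i\mathcal F_i\ne\emptyset$, and the question is whether
$$\overline{\mathcal C}(\mathcal G)=\bigcap_{i\in I}\overline{\mathcal C}(\mathcal F_i).\tag{2}$$
Let $\widehat S$ denote the closure of $S$ in the real projective space $\mathbb P^n$. A *hollow* of $\mathcal G$ is a connected component of $\mathbb P^n\setminus\widehat{\mathcal G}$. For bounded $\mathcal G$, the hollows are the bounded components of $\mathbb R^n\setminus\mathcal G$ and one exterior component.

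**Condition 3** (hollow). Every hollow of $\mathcal G$ is disjoint from at least one $\widehat{\mathcal F}_i$.

Theorem 3 shows that Condition 3 always implies (2), and that it is equivalent to (2) under Assumption 2 below. Call a subset of a $d$-dimensional smooth manifold *thin* if it is covered by countably many locally Lipschitz images of open subsets of $\mathbb R^{d-2}$. For $d=1$, only the empty set is thin.

**Assumption 2** (general position). The set $I$ is finite, $\operatorname{int}(\mathcal G)\ne\emptyset$, and the following set is thin in $\mathbb P^n$:
$$N:=\widehat{\mathcal G}\cap\bigcup_{i\ne j}\big(\operatorname{bd}(\widehat{\mathcal F}_i)\cap\operatorname{bd}(\widehat{\mathcal F}_j)\big).$$

The set $N$ is thin when the boundaries are $C^1$ hypersurfaces meeting pairwise transversally. For semialgebraic sets, thinness means that no two boundaries share an $(n-1)$-dimensional piece of $\widehat{\mathcal G}$, points at infinity included.

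The proof in [8] decomposes a matrix into rank-one terms that may land anywhere on the quadric, so the whole quadric must be feasible. We instead decompose two terms at a time, which keeps the new points on a secant of $\mathcal F$. For general sets, a connectedness argument replaces the decomposition. Our necessity proofs use matrices of rank at most two. In Theorem 3, the main step is to assemble the information obtained on individual lines into a statement about a whole hollow.

Section 2 collects the tools. Section 3 proves the theorems and examines their assumptions. Section 4 gives examples, and Section 5 lists remaining questions.

**Notation.** A *quadratic* is a polynomial $h(x)=x^TWx+2w^Tx+\omega$ of degree at most two. We put
$$M_h:=\begin{pmatrix}\omega&w^T\\ w&W\end{pmatrix},\qquad \tilde h(y):=y^TM_hy,\qquad Y(x,X):=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix},$$
and $M_k:=M_{h_k}$. The point of $\mathbb P^n$ spanned by $y\ne0$ is $[y]$, and $x\in\mathbb R^n$ is identified with $[(1,x)]$. The sign of $\tilde h$ is well defined on $\mathbb P^n$. The interior and boundary of a set are denoted by $\operatorname{int}$ and $\operatorname{bd}$.

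## 2 Projective closures

Projective space lets us treat points and asymptotic directions together. For a nonempty closed set $S\subseteq\mathbb R^n$, the definitions give
$$\widehat S=S\cup\{[(0,d)]\mid d\in S_\infty\setminus\{0\}\}.\tag{3}$$
For a closed set $A\subseteq\mathbb P^n$, let $\mathcal K(A)$ be the set of finite, possibly empty, sums of matrices $yy^T$ with $[y]\in A$. The following facts are standard. Part 3 restates [8, Lemma 6], which rests on [7].

**Lemma 1.**

1. *$\mathcal K(A)$ is a closed convex cone. Each of its elements is a sum of at most $D:=(n+1)(n+2)/2$ terms $yy^T$ with $[y]\in A$.*
2. *If $Y=\sum_jy^j(y^j)^T$, then every $y^j$ lies in the range of $Y$. In particular, for $y\neq0$, we have $yy^T\in\mathcal K(A)$ if and only if $[y]\in A$.*
3. *For nonempty closed $S\subseteq\mathbb R^n$, $\ \overline{\mathcal C}(S)=\{(x,X)\mid Y(x,X)\in\mathcal K(\widehat S)\}$.*
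4. *Two closed convex cones of positive semidefinite matrices coincide if they have the same nonempty section by the hyperplane $Y_{11}=1$.*

*Proof.* The cone $\mathcal K(A)$ is generated by a compact set of matrices of trace one, so it is closed. The bound $D$ is Carathéodory's theorem.

For part 2, $Yz=0$ implies $\sum_j(z^Ty^j)^2=0$. Hence each $y^j$ is orthogonal to the kernel of $Y$.

In part 3, the inclusion "$\subseteq$" follows from part 1. Conversely, every $y$ with $[y]\in\widehat S$ is a limit of multiples of vectors $(1,z)$ with $z\in S$. A matrix $Y(x,X)\in\mathcal K(\widehat S)$ is therefore a limit of nonnegative combinations of matrices $Y(z,zz^T)$ with $z\in S$. The total weights tend to $1$, so the combinations can be normalized to convex ones.

For part 4, take $Y$ in one cone and $Y^0$ in the common section. For $\varepsilon>0$, the matrix $Y+\varepsilon Y^0$ is a positive multiple of a point of the section, so it lies in the other cone. Let $\varepsilon\to0$. □

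By parts 3 and 4, equations (1) and (2) are equivalent, respectively, to
$$\mathcal K(\widehat{\mathcal G})=\{Y\in\mathcal K(\widehat{\mathcal F})\mid M_k\bullet Y\le0,\ k\in K\},\tag{4}$$
$$\mathcal K(\widehat{\mathcal G})=\bigcap_{i\in I}\mathcal K(\widehat{\mathcal F}_i).\tag{5}$$

### 2.1 Restrictions to a line

In $\mathbb R^n$, the set where a quadratic is negative can have two components. Nguyen and Sheu [10] used this to explain when the S-lemma with equality fails. In $\mathbb P^n$ the components join, as the following elementary fact shows.

**Lemma 2.** *For every quadratic $q$, the set $\{[y]\in\mathbb P^n\mid\tilde q(y)<0\}$ is connected or empty.*

*Proof.* Let $\tilde q(y)<0$ and $\tilde q(z)<0$. After changing the sign of $z$ if necessary, $y^TM_qz\le0$. Then $\tilde q((1-t)y+tz)<0$ for all $t\in[0,1]$. □

The decomposition in the next lemma is the two-vector step of Sturm and Zhang [11]. The lemma also records that no other decomposition is available.

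**Lemma 3.** *Let $h$ be a quadratic, let $\tilde h(y^-)<0<\tilde h(y^+)$, and put*
$$Z(y^-,y^+):=\tilde h(y^+)\,y^-(y^-)^T-\tilde h(y^-)\,y^+(y^+)^T.$$

1. *The form $\tilde h$ has exactly two zeros $[u],[v]$ on the projective line through $[y^-]$ and $[y^+]$. They depend continuously on $(y^-,y^+)$, and $Z(y^-,y^+)=uu^T+vv^T$ for suitable representatives.*
2. *Let $A\subseteq\mathbb P^n$ be closed with $\tilde h\le0$ on $A$. Then $Z(y^-,y^+)\in\mathcal K(A)$ if and only if $[u],[v]\in A$.*

*Proof.* Rescaling $y^\pm$ multiplies $Z:=Z(y^-,y^+)$ by a positive number, so assume $\tilde h(y^\pm)=\pm1$. With $\beta:=(y^+)^TM_hy^-$,
$$\tilde h(y^++ty^-)=1+2\beta t-t^2 .$$
The roots $t_{1,2}=\beta\pm\sqrt{\beta^2+1}$ are continuous in $\beta$ and satisfy $t_1t_2=-1$. Hence the vectors $(1,t_i)/\sqrt{1+t_i^2}$ form an orthonormal basis of $\mathbb R^2$. It follows that
$$u:=\frac{y^++t_1y^-}{\sqrt{1+t_1^2}},\qquad v:=\frac{y^++t_2y^-}{\sqrt{1+t_2^2}}$$
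satisfy $uu^T+vv^T=y^+(y^+)^T+y^-(y^-)^T=Z$. This proves part 1 and the "if" half of part 2.

Now let $Z=\sum_jy^j(y^j)^T$ with $[y^j]\in A$. By Lemma 1, all $[y^j]$ lie on the line. The numbers $\tilde h(y^j)$ are nonpositive and sum to $M_h\bullet Z=0$, so each $[y^j]$ is $[u]$ or $[v]$. Both occur because $Z$ has rank two. □

We need a counterpart of Lemma 3 for arbitrary sets. A *gap* of a closed set $A\subseteq\mathbb P^n$ is an open arc of a projective line that is disjoint from $A$ and has two distinct endpoints, both in $A$.

**Lemma 4.** *Let $A_1,\dots,A_m\subseteq\mathbb P^n$ be closed sets containing the closed set $A$. If $\mathcal K(A)=\bigcap_i\mathcal K(A_i)$, then every gap of $A$ is disjoint from some $A_i$.*

*Proof.* Choose representatives $u,v$ of the endpoints so that the gap is $\Gamma=\{[\alpha u+\beta v]\mid\alpha\beta>0\}$. Suppose that $\Gamma$ meets every $A_i$, say at $[z^i]$ with $z^i=u+t_iv$ and $t_i>0$. Choose $\varepsilon>0$ smaller than all $t_i$ and all $1/t_i$, and put
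$$Y:=uu^T+vv^T+\varepsilon(uv^T+vu^T).$$
For each $i$,
$$Y=\frac{\varepsilon}{t_i}z^i(z^i)^T+\Big(1-\frac{\varepsilon}{t_i}\Big)uu^T+(1-\varepsilon t_i)vv^T\in\mathcal K(A_i).$$
Hence $Y=\sum_jy^j(y^j)^T$ with $[y^j]\in A$. By Lemma 1, $y^j=\alpha_ju+\beta_jv$, and $\alpha_j\beta_j\le0$ because $[y^j]\notin\Gamma$. The matrices $uu^T$, $vv^T$ and $uv^T+vu^T$ are linearly independent. Comparing coefficients gives $\varepsilon=\sum_j\alpha_j\beta_j\le0$, a contradiction. □

### 2.2 Thin sets

The last tool is a standard general position fact.

**Lemma 5.** *If $E$ is thin in a connected smooth manifold $\mathcal M$, then $\mathcal M\setminus E$ is dense and path-connected.*

*Proof.* Let $d=\dim\mathcal M$. A locally Lipschitz image in $\mathbb R^d$ of an open subset of $\mathbb R^r$ has measure zero if $r<d$. This gives density.

Let $a,b\notin E$ lie in one coordinate ball. The union of the lines joining $a$ or $b$ to points of $E$ in the ball is covered by countably many such images with $r=d-1$. So for almost every $c$ in the ball, the segments $[a,c]$ and $[c,b]$ miss $E$. Finally, any two points of $\mathcal M$ are linked by a finite chain of overlapping coordinate balls, and each overlap contains a point outside $E$. □

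We also use two facts from real algebraic geometry [5]. A semialgebraic subset of $\mathbb R^n$ of dimension at most $n-2$ is a finite union of smooth manifolds of dimension at most $n-2$, and so is thin. The common real zeros of two coprime polynomials in $n$ variables form such a set.

## 3 The closed convex hull results

### 3.1 Quadratic constraints

This subsection uses the first setting of Section 1. In view of (3), Conditions 1 and 2 have the following projective forms.

- Condition 1: if $x^\pm\in\mathcal F$ and $h_k(x^-)<0<h_k(x^+)$, then both zeros of $\tilde h_k$ on the projective line through $x^-$ and $x^+$ lie in $\widehat{\mathcal G}$.
- Condition 2: $\widehat{\mathcal G}=\{[y]\in\widehat{\mathcal F}\mid\tilde h_k(y)\le0,\ k\in K\}$.

We first add one constraint. The proof pairs generators on opposite sides of a hyperplane, as in Fourier–Motzkin elimination.

**Proposition 1.** *Let $A\subseteq\mathbb P^n$ be closed, let $h$ be a quadratic, and put $A':=\{[y]\in A\mid\tilde h(y)\le0\}$. Suppose that, whenever $\tilde h$ has opposite signs at two points of $A$, both of its zeros on their line lie in $A$. Then*
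$$\mathcal K(A')=\{Y\in\mathcal K(A)\mid M_h\bullet Y\le0\}.$$

*Proof.* Only "$\supseteq$" needs proof. Let $Y=\sum_jy^j(y^j)^T$ with $[y^j]\in A$ and $M_h\bullet Y\le0$. Split the indices into $J^-,J^0,J^+$ according to the sign of $\tilde h(y^j)$, and put $\sigma^\pm:=\sum_{j\in J^\pm}|\tilde h(y^j)|$. If $J^+=\emptyset$, then $Y\in\mathcal K(A')$. Otherwise $0<\sigma^+\le\sigma^-$, and
$$Y=\sum_{j\in J^0}y^j(y^j)^T+\Big(1-\frac{\sigma^+}{\sigma^-}\Big)\sum_{i\in J^-}y^i(y^i)^T+\frac1{\sigma^-}\sum_{i\in J^-}\sum_{j\in J^+}Z(y^i,y^j).$$
The first two sums lie in $\mathcal K(A')$ by definition. The third does by Lemma 3. □

**Proposition 2.** *Conditions 1 and 2 imply (4).*

*Proof.* For $J\subseteq K$, put $A_J:=\{[y]\in\widehat{\mathcal F}\mid\tilde h_k(y)\le0,\ k\in J\}$. These closed sets contain $\widehat{\mathcal G}$, and $A_K=\widehat{\mathcal G}$ by Condition 2.

Suppose that $\tilde h_k$ has opposite signs at two points of $\widehat{\mathcal F}$. These points are limits of points of $\mathcal F$ with the same signs. By Condition 1 and the continuity in Lemma 3, both zeros of $\tilde h_k$ on their line lie in $\widehat{\mathcal G}$. Thus Proposition 1 applies to every $A_J$ and every $h_k$. By induction,
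$$\mathcal K(A_J)=\{Y\in\mathcal K(\widehat{\mathcal F})\mid M_k\bullet Y\le0,\ k\in J\}\qquad\text{for every finite }J\subseteq K.$$

Let $Y$ belong to the right side of (4). For finite $J$, let $\mathcal D_J$ be the set of tuples $(y^1,\dots,y^D)$ such that $Y=\sum_jy^j(y^j)^T$ and each $y^j$ is zero or represents a point of $A_J$. This set is nonempty by the last display and Lemma 1. It is closed, and it is bounded because $\sum_j\|y^j\|^2=\operatorname{tr}(Y)$. Since $\mathcal D_J\cap\mathcal D_{J'}=\mathcal D_{J\cup J'}$, compactness gives a tuple common to all $\mathcal D_J$. Hence $Y\in\mathcal K(A_K)=\mathcal K(\widehat{\mathcal G})$. The other inclusion in (4) always holds. □

**Theorem 1.** *Let $\mathcal F$ be closed, let $(h_k)_{k\in K}$ be any family of quadratics, and let $\mathcal G=\mathcal F\cap\mathcal H\ne\emptyset$. Conditions 1 and 2 imply*
$$\overline{\mathcal C}(\mathcal G)=\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H).$$
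*If $|K|=1$, or more generally if Assumption 1 holds, then this equation holds if and only if Conditions 1 and 2 hold.*

*Proof.* Sufficiency is Proposition 2. Conversely, suppose that (4) and Assumption 1 hold. Assumption 1 is automatic when $|K|=1$.

If $[y]\in\widehat{\mathcal F}$ and $\tilde h_k(y)\le0$ for all $k$, then $yy^T\in\mathcal K(\widehat{\mathcal G})$ by (4). Lemma 1 gives $[y]\in\widehat{\mathcal G}$, which proves Condition 2.

Next let $x^\pm\in\mathcal F$ satisfy $h_k(x^-)<0<h_k(x^+)$. Apply Lemma 3 to $h_k$ and $y^\pm=(1,x^\pm)$. The resulting matrix $Z$ lies in $\mathcal K(\widehat{\mathcal F})$, and $Z=uu^T+vv^T$ with $\tilde h_k(u)=\tilde h_k(v)=0$. Assumption 1 gives $M_j\bullet Z\le0$ for all $j$, so $Z\in\mathcal K(\widehat{\mathcal G})$. Part 2 of Lemma 3 gives $[u],[v]\in\widehat{\mathcal G}$, which proves Condition 1. □

To recover [8, Theorem 1], take a single constraint $h$ with $W\neq0$ whose zero set $S$ is nonempty and contained in $\mathcal F$. By [8, Proposition 2], $d^TWd=0$ implies $d\in\pm S_\infty\subseteq\pm\mathcal G_\infty$. If $d\in\mathcal F_\infty$ and $d^TWd<0$, then $h$ is eventually negative on a sequence defining $d$, so $d\in\mathcal G_\infty$. Conditions 1 and 2 follow.

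In the next example, (1) holds although half of the zero set lies outside $\mathcal F$.

**Example 1.** In $\mathbb R^2$, let $h(x)=\|x\|^2-2$ and $C:=\{x\mid|x_2|\le-x_1\}$. Let $\mathcal F:=\mathcal F^-\cup\mathcal F^+$, where
$$\mathcal F^-:=\{x\in C\mid\|x\|^2\le2\},\qquad\mathcal F^+:=\{x\mid|x_2|\le1,\ 1\le x_1\le2,\ \|x\|^2\ge2\}.$$
Then $\mathcal G$ is the union of the sector $\mathcal F^-$ and the arc $\{x\mid\|x\|^2=2,\ x_1\ge1\}$. Condition 2 holds because $\mathcal F$ is bounded.

To check Condition 1, let $x^\pm\in\mathcal F$ with $h(x^-)<0<h(x^+)$. Then $x^\pm\in\mathcal F^\pm$. The segment $[x^-,x^+]$ lies in the strip $|x_2|\le1$ and crosses the circle $h=0$ at a point $a$. On $[a,x^+]$ we have $\|x\|^2\ge2$, hence $|x_1|\ge1$. Since $x_1^+\ge1$, it follows that $a_1\ge1$. So $a\in\mathcal G$ and $-a\in C$. The other zero on the line is $x^-+t(x^--a)$ for some $t>0$. It lies in the convex cone $C$, and therefore in $\mathcal G$. Theorem 1 gives
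$$\overline{\mathcal C}(\mathcal G)=\{(x,X)\in\overline{\mathcal C}(\mathcal F)\mid\operatorname{tr}(X)\le2\}.$$

The interior of $\mathcal F$ in Example 1 is disconnected. When the interior is connected and dense, we obtain a converse to [8, Corollary 2] that does not need Assumption 1. Call a quadratic *irreducible* if it is not a product of two real polynomials of degree at most one.

**Theorem 2.** *Let $\mathcal F$ be the closure of a connected open set $\Omega$. Let $K$ be finite, let every $h_k$ be irreducible, and suppose that $\operatorname{int}(\mathcal G)\ne\emptyset$. Put*
$$K_0:=\{k\in K\mid\text{every zero of }h_k\text{ lies in }\mathcal G\}.$$
*Then (1) holds if and only if $\mathcal G=\{x\in\mathcal F\mid h_k(x)\le0,\ k\in K_0\}$.*

*Proof.* Suppose that the constraints in $K_0$ define $\mathcal G$ within $\mathcal F$. Irreducibility gives $W_k\ne0$. By the theorem of [8] quoted in Section 1, their linearizations cut $\overline{\mathcal C}(\mathcal G)$ out of $\overline{\mathcal C}(\mathcal F)$. The other linearizations are valid on $\overline{\mathcal C}(\mathcal G)$, so (1) holds.

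Conversely, assume (1). We may discard constraints that hold on all of $\mathbb R^n$, and keep only one of any constraints that are positive multiples of each other. Since $\operatorname{int}(\mathcal G)\neq\emptyset$, each remaining $h_k$ takes both signs and no two are proportional. They are therefore pairwise coprime. Each $M_k$ has rank at least three, because an indefinite form of rank two factors.

Let $\Sigma$ consist of the points where two of the $h_k$ vanish, together with the *singular zeros* of each $h_k$, where $h_k$ and $\nabla h_k$ both vanish. The singular zeros of $h_k$ are the points $x$ with $(1,x)\in\ker M_k$. By Section 2.2, $\Sigma$ is thin.

*Step 1: the zeros of $h_k$ outside any given hyperplane $\Pi$ are dense in the zero set of $h_k$.* A nonsingular zero $a$ exists on any segment along which $h_k$ changes sign. If $z$ is a singular zero, then $z+t(a-z)$ is a nonsingular zero for every $t\ne0$. So the nonsingular zeros are dense in the zero set, and they form an $(n-1)$-dimensional manifold. If a nonempty open part of this manifold lay in $\Pi$, it would be open in $\Pi$. Then $h_k$ would vanish on $\Pi$ and have an affine factor, contrary to irreducibility.

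*Step 2: if $a\in(\Omega\cap\mathcal G)\setminus\Sigma$ and $h_k(a)=0$, then $k\in K_0$.* We have $\nabla h_k(a)\neq0$ and $h_j(a)<0$ for $j\ne k$. Let $b$ be a zero of $h_k$ with $\nabla h_k(a)^T(b-a)\ne0$. For small $\varepsilon>0$, the two points $a\pm\varepsilon(b-a)$ lie in $\Omega$, satisfy $h_j<0$ for $j\ne k$, and give opposite signs to $h_k$.

The matrix $Z$ of Lemma 3 for these two points belongs to the right side of (4). Thus $Z\in\mathcal K(\widehat{\mathcal G})$, and Lemma 3 gives $b\in\mathcal G$. Since $\mathcal G$ is closed, Step 1 shows that it contains every zero of $h_k$.

*Step 3: every $x\in\mathcal F\setminus\mathcal G$ violates a constraint in $K_0$.* First let $x\in\Omega\setminus(\mathcal G\cup\Sigma)$. The open set $\Omega\cap\operatorname{int}(\mathcal G)$ is nonempty, so Lemma 5 gives a path in $\Omega\setminus\Sigma$ from $x$ to $\mathcal G$. Let $a$ be its first point in $\mathcal G$. Since $K$ is finite, some $h_k$ is positive at earlier points of the path converging to $a$. Then $h_k(a)=0$, and $k\in K_0$ by Step 2. Consequently $h_k$ has no zero on the path before $a$, so $h_k(x)>0$.

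An arbitrary $x\in\mathcal F\setminus\mathcal G$ is a limit of points of $\Omega\setminus(\mathcal G\cup\Sigma)$. Hence $h_k(x)\ge0$ for some $k\in K_0$. Equality would put $x$ in $\mathcal G$, so $h_k(x)>0$. □

### 3.2 Arbitrary closed sets

We turn to the second setting, where $\mathcal G=\bigcap_i\mathcal F_i$. If $I$ is finite and (2) holds, Lemma 4 assigns to each gap of $\widehat{\mathcal G}$ a set that avoids it. We show that, in general position, one set avoids an entire hollow.

**Proposition 3.** *Under Assumption 2, equation (5) implies Condition 3.*

*Proof.* Fix a hollow $U$ and an open ball $B\subseteq\mathcal G$. Then $U\times B$ is a connected manifold of dimension $2n$. For $(p,b)\in U\times B$, the projective line through $p$ and $b$ meets $\widehat{\mathcal G}$ in a closed set with more than one point. Hence $p$ lies in a unique gap $\Gamma(p,b)$ of $\widehat{\mathcal G}$ on this line. Define
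$$O_i:=\bigcap_{j\ne i}\operatorname{int}(\widehat{\mathcal F}_j),\qquad T_i:=\{(p,b)\in U\times B\mid\Gamma(p,b)\cap O_i\ne\emptyset\},$$
and let $E:=(U\times B)\setminus\bigcup_iT_i$.

*Step 1: the sets $T_i$ are pairwise disjoint, and $(p,b)\in T_i$ implies $p\notin\widehat{\mathcal F}_i$.* If $(p,b)\in T_i$, then $\Gamma(p,b)$ meets $\widehat{\mathcal F}_j$ for every $j\ne i$. By Lemma 4, it misses $\widehat{\mathcal F}_i$. In particular $p\notin\widehat{\mathcal F}_i$. For $j\ne i$ we have $O_j\subseteq\widehat{\mathcal F}_i$, so $(p,b)\notin T_j$.

*Step 2: each $T_i$ is open.* Let $([y],[z])\in T_i$. The map $t\mapsto[y+tz]$ parametrizes the line with $[z]$ removed, and the gap corresponds to an interval containing $0$. So there is a $\tau$ such that $[y+\tau z]\in O_i$ and $[y+tz]\notin\widehat{\mathcal G}$ for all $t$ in the closed interval between $0$ and $\tau$. This interval is compact, $O_i$ is open, and $\widehat{\mathcal G}$ is closed. Both properties therefore persist under small changes of $y$ and $z$.

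*Step 3: if $(p,b)\in E$, then both endpoints of $\Gamma(p,b)$ lie in $N$.* An endpoint lies in $\widehat{\mathcal G}$, hence in every $\widehat{\mathcal F}_j$. If it is not in $N$, it is interior to all but at most one of these sets, so it lies in some $O_i$. Since $O_i$ is open, it then meets the gap, and $(p,b)\in T_i$.

*Step 4: exactly one $T_i$ is nonempty.* By Step 3, each element of $E$ has the form
$$\big([u\cos s+v\sin s],\ [u\cos t+v\sin t]\big),$$
where $s,t\in\mathbb R$ and $u,v$ are linearly independent unit vectors with $[u],[v]\in N$. This expression is smooth in $(u,v,s,t)$. The preimage of $N$ in the unit sphere is thin, because the projection to $\mathbb P^n$ is a local diffeomorphism. Hence $E$ is covered by countably many locally Lipschitz images of open sets of dimension $2(n-2)+2=2n-2$. (If $n=1$, then $N$ and $E$ are empty.)

Thus $E$ is thin in $U\times B$. By Lemma 5, $\bigcup_iT_i$ is nonempty and connected. Steps 1 and 2 show that it equals a single set $T_{i_0}$.

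*Step 5: $U$ is disjoint from $\widehat{\mathcal F}_{i_0}$.* Fix $p\in U$. The union of the lines joining $p$ to points of $N$ is covered by countably many locally Lipschitz images of open subsets of $\mathbb R^{n-1}$, so it has measure zero. Choose $b\in B$ outside this union. By Steps 3 and 4, $(p,b)\in T_{i_0}$. By Step 1, $p\notin\widehat{\mathcal F}_{i_0}$. □

**Theorem 3.** *Let $(\mathcal F_i)_{i\in I}$ be a nonempty family of closed subsets of $\mathbb R^n$ with $\mathcal G=\bigcap_i\mathcal F_i\ne\emptyset$. Consider the following statements.*

*(a) Every hollow of $\mathcal G$ is disjoint from some $\widehat{\mathcal F}_i$.*

*(b) Every quadratic that is nonnegative on $\mathcal G$ is nonnegative on some $\mathcal F_i$.*

*(c) $\overline{\mathcal C}(\mathcal G)=\bigcap_i\overline{\mathcal C}(\mathcal F_i)$.*

*Then (a) ⇒ (b) ⇒ (c). Under Assumption 2, the three statements are equivalent.*

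*Proof.* Assume (a), and let $q\ge0$ on $\mathcal G$. Then $\tilde q\ge0$ on $\widehat{\mathcal G}$. By Lemma 2, the set $\{[y]\mid\tilde q(y)<0\}$ is empty or lies in one hollow. It therefore misses some $\mathcal F_i$, which proves (b).

Assume (b), and let $(x,X)\notin\overline{\mathcal C}(\mathcal G)$. A separating hyperplane gives a quadratic $q$ with $q\ge0$ on $\mathcal G$ and $M_q\bullet Y(x,X)<0$. Since $q\ge0$ on some $\mathcal F_i$, we have $(x,X)\notin\overline{\mathcal C}(\mathcal F_i)$. This proves "$\supseteq$" in (c), and "$\subseteq$" always holds.

Under Assumption 2, Proposition 3 gives (c) ⇒ (a). □

Statement (b) says that $\inf_{\mathcal G}q=\max_i\inf_{\mathcal F_i}q$ for every quadratic $q$. So under Assumption 2, intersecting the lifted hulls is exact for all objectives only if, for each objective, a single $\mathcal F_i$ already gives the optimal value.

None of the three parts of Assumption 2 can be removed from the implication (c) ⇒ (a).

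**Example 2.** *Thinness.* Take $\mathcal F_1=\mathcal F$ and $\mathcal F_2=\mathcal H$ from Example 1. Statement (c) holds because $\overline{\mathcal C}(\mathcal H)\subseteq\mathcal L(\mathcal H)$. The polygonal path through $(0,1),(0,2),(2,2),(2,0)$ avoids $\mathcal G$ and joins $\mathcal F_2$ to $\mathcal F_1$, so (a) fails. Here $N$ consists of two arcs and has dimension $n-1$. Thus the bound $n-2$ is best possible for semialgebraic sets.

*Interior point.* For $n\ge2$, let $\mathcal F_1,\mathcal F_2$ be the unit balls centered at $\pm e_1$, so that $\mathcal G=N=\{0\}$. A point of both lifted hulls satisfies $X\succeq xx^T$ and $\operatorname{tr}(X)\le-2|x_1|$, so it is $(0,0)$. Hence (c) holds, but the only hollow meets both balls.

*Finiteness.* Let $\mathcal F_i=\{x\mid\|x\|^2\ge1-1/i\}$ for $i\ge2$, so that $N=\emptyset$. Both sides of (c) equal $\{(x,X)\mid X\succeq xx^T,\ \operatorname{tr}(X)\ge1\}$. The only hollow is the open unit ball, and it meets every $\mathcal F_i$.

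We close the section with two corollaries. The first extends the convex hull theorem of [12] from ellipsoids to bounded open sets of any shape and number.

**Corollary 1.** *Let $\mathcal F$ be nonempty and closed. Let $(U_k)_{k\in K}$ be pairwise disjoint bounded open subsets of $\mathbb R^n$ contained in $\mathcal F$, and put $\mathcal G:=\mathcal F\setminus\bigcup_kU_k$. Then*
$$\overline{\mathcal C}(\mathcal G)=\overline{\mathcal C}(\mathcal F)\cap\bigcap_{k\in K}\overline{\mathcal C}(\mathbb R^n\setminus U_k).$$

*Proof.* Each $\operatorname{bd}(U_k)$ lies in $\mathcal G$, so $\mathcal G\neq\emptyset$. If $0\ne x\in U_k$, then $sx\in\operatorname{bd}(U_k)$ for some $s>1$. Hence $\mathcal G_\infty=\mathcal F_\infty$. By (3), $\mathbb P^n\setminus\widehat{\mathcal G}$ is the disjoint union of the open sets $\mathbb P^n\setminus\widehat{\mathcal F}$ and $U_k$, $k\in K$. Every hollow lies in one of them, so Theorem 3 applies. □

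The second corollary follows from Lemma 4 and needs no thinness assumption. It shows that the failure known for two ellipsoids [6] occurs for every non-nested pair of convex sets with a common interior point.

**Corollary 2.** *Let $\mathcal F_1,\mathcal F_2$ be closed convex sets with a common interior point. Then $\overline{\mathcal C}(\mathcal F_1\cap\mathcal F_2)=\overline{\mathcal C}(\mathcal F_1)\cap\overline{\mathcal C}(\mathcal F_2)$ if and only if one set contains the other.*

*Proof.* The nested case is trivial, so suppose that neither set contains the other. The segment from a common interior point to a point of $\mathcal F_1\setminus\mathcal F_2$ contains a point $p_1\in\operatorname{int}(\mathcal F_1)\cap\operatorname{bd}(\mathcal F_2)$. Similarly, there is a point $p_2\in\operatorname{int}(\mathcal F_2)\cap\operatorname{bd}(\mathcal F_1)$.

On the line through $p_1$ and $p_2$, the points beyond $p_1$ lie outside $\mathcal F_2$, and those close to $p_1$ lie in $\mathcal F_1$. The symmetric statement holds at $p_2$. So the line meets the closed convex set $\mathcal G=\mathcal F_1\cap\mathcal F_2$ exactly in $[p_1,p_2]$, and its direction is not in $\pm\mathcal G_\infty$. The rest of the projective line is therefore a gap of $\widehat{\mathcal G}$ that meets both $\mathcal F_1$ and $\mathcal F_2$. By Lemma 4, equation (5) fails. □

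## 4 Examples

We begin with reducible constraints, which Theorem 1 handles in the same way as irreducible ones.

**Example 3.** Let $n=1$ and $h(x)=x-1$. For $\mathcal F=[-2,\infty)$, equation (1) fails [8, Example 1]. Condition 2 detects this, since $\mathcal F$ is unbounded and $\mathcal G$ is bounded. For $\mathcal F=(-\infty,-3]\cup[-2,\infty)$, we have $1\in\mathcal G$ and $\pm\mathcal G_\infty=\mathbb R$. Both conditions hold, so
$$\overline{\mathcal C}(\mathcal G)=\{(x,X)\mid X\ge x^2,\ X+5x+6\ge0,\ x\le1\}.$$

Next let $\mathcal F=\{x\in\mathbb R^2\mid x_1\ge0\}$ and $h(x)=x_1x_2$, an instance of the common-factor class in [1]. Both $\mathcal F$ and $\mathcal G$ are closed cones, and Condition 2 is immediate. A secant in Condition 1 meets $x_2=0$ between $x^-$ and $x^+$. It either meets or is parallel to the line $x_1=0$, which lies in $\mathcal G$. So (1) holds although the zero $(-1,0)$ is not in $\mathcal G$. Irreducibility therefore cannot be dropped from Theorem 2.

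When Condition 1 fails for a single constraint, Lemma 3 supplies an explicit point at which (1) fails.

**Example 4.** Let $\mathcal F=\mathbb R^2_+$ and $h(x)=x_1x_2-1$, as in the final section of [8]. The secant through $x^-=(0,0)$ and $x^+=(2,2)$ contains the infeasible zero $(-1,-1)$. Normalizing the matrix $Z$ gives
$$x=\begin{pmatrix}1/2\\1/2\end{pmatrix},\qquad X=\begin{pmatrix}1&1\\1&1\end{pmatrix},$$
a point of $\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H)$ outside $\overline{\mathcal C}(\mathcal G)$. This agrees with the description of $\overline{\mathcal C}(\mathcal G)$ in [13], which includes the inequality $X_{12}^2\le x_1x_2$.

The last example returns to location problems with restricted regions, which [8, Example 4] treats for disks.

**Example 5.** Let $U_1,\dots,U_\ell\subseteq\mathcal F$ be pairwise disjoint bounded sets of the form
$$U_k=\{x\mid h_{kj}(x)>0,\ j=1,\dots,m_k\},$$
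where the $h_{kj}$ are quadratics. Open polytopes, annuli and intersections of open ellipsoids all have this form. Put $\mathcal G:=\mathcal F\setminus\bigcup_kU_k$.

Since $U_k$ is bounded, the projective closure of $\mathbb R^n\setminus U_k$ is $\mathbb P^n\setminus U_k$. The set $\bigcup_j\{[y]\mid\tilde h_{kj}(y)\le0\}$ is closed, contains $\mathbb R^n\setminus U_k$ and misses $U_k$, so it equals this closure. The cone $\mathcal K$ of a finite union is the sum of the individual cones, as in disjunctive programming [4]. Proposition 1 with $A=\mathbb P^n$ describes each summand. Corollary 1 now gives
$$\overline{\mathcal C}(\mathcal G)=\left\{(x,X)\in\overline{\mathcal C}(\mathcal F)\ \middle|\ \begin{array}{l}\text{there are }Y_{kj}\succeq0\text{ with }M_{h_{kj}}\bullet Y_{kj}\le0\text{ for all }k,j,\\[2pt] \text{such that }Y(x,X)=\sum_{j=1}^{m_k}Y_{kj}\text{ for }k=1,\dots,\ell\end{array}\right\}.$$
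This description adds $\sum_km_k$ semidefinite blocks of order $n+1$. Expanding $\mathcal G$ directly as a union would produce $\prod_km_k$ pieces, each needing its own lifted hull. If $\mathcal F$ is $\mathbb R^n$ or is defined by one quadratic inequality, we obtain an exact semidefinite reformulation of polynomial size for every quadratic objective over $\mathcal G$.

## 5 Conclusion

For one added constraint and any closed $\mathcal F$ with $\mathcal G\neq\emptyset$, Conditions 1 and 2 decide whether $\overline{\mathcal C}(\mathcal G)=\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H)$. This turns the main theorem of [8] into a characterization. The same conditions decide the question for mutually non-intersecting families. For arbitrary closed sets with nonempty intersection, Condition 3 guarantees that lifting commutes with intersection, and it is necessary under Assumption 2.

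Two questions remain. We have no criterion for general closed sets whose boundaries share $(n-1)$-dimensional pieces, where Example 2 shows that Condition 3 is too strong. We also do not know whether the thinness of $N$ can be weakened to the requirement that $N$ have zero $(n-1)$-dimensional Hausdorff measure.
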